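\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}

\newcommand{\bbma}{\begin{bmatrix}}
\newcommand{\ebma}{\end{bmatrix}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\htwo}{\ensuremath{\mathcal{H}_2}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\LARGE \bf
An Elementary Proof of the Scalable $\mathcal{H}_2$ Bound for Multi-Agent Systems with Heterogeneous Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

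\begin{document}
\maketitle

\begin{abstract}
Hespe and Werner showed that two agent-sized linear matrix inequalities per Laplacian eigenvalue certify mean-square stability and an \htwo{} bound for a network of identical linear agents with packet loss.
Their theorem concerns undirected graphs whose links fail independently, with symmetric transition probabilities in a common interval and with loss that is either symmetric or independent in time.
As in their proof, the probabilities are conditional on the previous state of all links.
This paper gives a short, self-contained proof of the theorem.
The main step is to split a signal on the links into a gradient and a circulation, and to observe that the circulation can be discarded.
No linear fractional representation, singular value decomposition or result on jump linear systems is needed.
It also follows that the multiplier constraint only has to be checked at the two ends of the probability interval.
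\end{abstract}

\section{Introduction}\label{sec:intro}
Large multi-agent systems (MASs) are usually analysed one Laplacian eigenvalue at a time.
For identical agents and ideal communication, a change of coordinates separates the network into systems of the size of one agent \cite{Fax2004, Massioni2009}.
Packet loss obstructs this reduction, since the Laplacian becomes random and its realizations need not share eigenvectors.
The MAS is then a Markov jump linear system (MJLS) \cite{Costa2005} with exponentially many modes.

Several works overcome this obstacle by studying second moments.
Average consensus with independent link failures is treated in \cite{Patterson2010}.
Li and Chen \cite{Li2017} allow the noise variance to differ between links while the mean Laplacian remains the nominal one.
For Markovian loss, Xu, Mo and Xie \cite{Xu2018} decouple the problem if all links fail together, and otherwise obtain one condition per network mode.
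Linear matrix inequalities (LMIs) that scale linearly with the number of agents are derived in \cite{Hespe2022} for Bernoulli loss with a common probability.

Hespe and Werner \cite{Hespe2023} extended these LMIs to heterogeneous and temporally correlated loss.
Their proof, the only one we know of, starts from LMI characterizations of stability and of the \htwo-norm of an MJLS.
It computes the second moment of the Laplacian in five cases, factorizes the result, constructs a linear fractional transformation (LFT) and applies the full block S-procedure \cite{Scherer2000}.
A singular value decomposition and a permutation then decouple the network LMI.
The present paper reaches the same conclusion without forming a network LMI at all.

Section~\ref{sec:mas} fixes the model, and Section~\ref{sec:energy} computes the expected energy after one step.
Section~\ref{sec:robust} bounds this energy and deduces the theorem.
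An example in Section~\ref{sec:example} explains how the loss model must be read, and Section~\ref{sec:conclusions} closes the paper.

\subsection{Contribution}
The contribution is a new proof of \cite[Theorem~6]{Hespe2023}, restated as Theorem~\ref{thm:main} under Assumptions~\ref{ass:markov} to \ref{ass:bounded}.
It consists of
\begin{enumerate}[i)]
    \item adding variances at each receiving agent,
    \item one orthogonal projection, which reduces the heterogeneous links to the nominal Laplacian, and
    \item a telescoping sum, which yields stability and performance together.
\end{enumerate}
Corollary~\ref{cor:endpoints} adds that two LMIs can replace the infinite family that constrains each multiplier.

The theorem, including its multipliers and its square-root parametrization of the probabilities, is due to \cite{Hespe2023}.
Second-moment formulas like that of Lemma~\ref{lem:energy} appear in \cite{Li2017, Hespe2022, Hespe2023}, and evaluating a multiplier along the uncertainty is the easy direction of the S-procedure.
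The projection is the classical one onto the cut space of a graph, and we discard the circulation as in Thomson's principle for electrical networks \cite{Doyle1984}.

\subsection{Notation and Definitions}
We write $\col(\cdot)$ for vertical stacking and $\otimes$ for the Kronecker product.
For $W \succ 0$ and a vector or matrix $U$, let $\|U\|_W^2 \coloneqq \tr(U^\top W U)$.
A vector $v \in \real^{3\alpha}$ has the blocks $v_j \coloneqq \mathcal{B}_j v$, where $\mathcal{B}_1, \mathcal{B}_2, \mathcal{B}_3$ are the block rows of $I_3 \otimes I_\alpha$.

The nominal graph is simple and undirected, with vertices $1, \ldots, N$ and neighbourhoods $\mathcal{N}_i$.
Its edges $e = \{i,j\}$ are called links.
The incidence matrix $\Phi$ has one column $\phi_e$ per link, with entries $1$ and $-1$ at the two ends of $e$ and zeros elsewhere.
The nominal Laplacian is
\begin{equation}\label{eq:spectral}
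    L^0 = \Phi\Phi^\top = \sum_{i=1}^N \lambda_i u_i u_i^\top,
\end{equation}
with eigenvalues $\lambda_i \geq 0$ and orthonormal eigenvectors $u_i$.

\section{Multi-Agent Systems with Packet Loss}\label{sec:mas}
\subsection{Decomposable Jump Linear Systems}
For $j \in \mathcal{N}_i$, let $\theta_k^{ij} = 1$ if agent $i$ receives the packet of agent $j$ at time $k$, and $\theta_k^{ij} = 0$ otherwise.
The mode $\sigma_k$ collects these indicators and is a Markov chain.
It determines the Laplacian $L_{\sigma_k}$ through $(L_{\sigma_k} f)_i = \sum_{j \in \mathcal{N}_i} \theta_k^{ij} (f_i - f_j)$.
The MAS is the MJLS
\begin{equation}\label{eq:mjls}
    G: \quad
    \bbma x_{k+1} \\ z_k \ebma =
    \bbma A_{\sigma_k} & B_{\sigma_k} \\ C_{\sigma_k} & D_{\sigma_k} \ebma
    \bbma x_k \\ w_k \ebma,
\end{equation}
with $n_x$ states, $n_w$ inputs and $n_z$ outputs per agent.
It is \emph{decomposable}, meaning that each of its four matrices has the form
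\begin{equation}\label{eq:structure}
    M_\sigma = I_N \otimes M^d + L_\sigma \otimes M^c + L^0 \otimes M^p .
\end{equation}

\begin{definition}[Stability and \htwo-Norm \cite{Costa2005}]
    $G$ is mean-square stable if, for $w = 0$ and all $x_0$ and $\sigma_0$, both $\E\|x_k\|$ and $\E\|x_k x_k^\top\|$ tend to zero.
    Its squared \htwo-norm is the sum of $\sum_{k \geq 0} \E\|z_k\|^2$ over the $N n_w$ responses to a unit impulse in one input at $k = 0$, with $x_0 = 0$ and $\sigma_0$ drawn from the initial distribution.
\end{definition}

\subsection{Modelling Packet Loss}
We work under the three assumptions of \cite{Hespe2023}.

\begin{assumption}\label{ass:markov}
    The indicator $\theta_0^{ij}$ equals $1$ with probability $\eta^{ij}$.
    Given $\sigma_k$, the indicator $\theta_{k+1}^{ij}$ equals $1$ with probability $p^{ij}$ if $\theta_k^{ij} = 1$, and with probability $q^{ij}$ otherwise.
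    Any two indicators on different links are independent, both initially and conditionally on the previous mode.
\end{assumption}

\begin{assumption}\label{ass:symmetric}
    The graph is undirected, and $p^{ij}$, $q^{ij}$, $\eta^{ij}$ are symmetric in $i$ and $j$.
    In addition, either i) only modes with $\theta^{ij} = \theta^{ji}$ on all links occur, or ii) $p^{ij} = q^{ij}$ on all links.
\end{assumption}

\begin{assumption}\label{ass:bounded}
    All $p^{ij}$, $q^{ij}$ and $\eta^{ij}$ lie in an interval $[\rho_l, \rho_u] \subseteq [0,1]$.
\end{assumption}

\begin{remark}
    Assumption~\ref{ass:markov} makes the conditioning on $\sigma_k$ explicit.
    The wording in \cite{Hespe2023} mentions only the link's own indicator, but the proof of Lemma~3 there uses the form above.
    Section~\ref{sec:example} shows that the theorem would be false if only the law of each separate indicator process were prescribed.
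\end{remark}

Call a random mode $\sigma$ \emph{admissible} if
\begin{enumerate}[a)]
    \item $\E\theta^{ij} = \E\theta^{ji} \eqqcolon \pi_e \in [\rho_l, \rho_u]$ on each link $e = \{i,j\}$, and
    \item $\theta^{ij}$ and $\theta^{il}$ are uncorrelated whenever $j \neq l$.
\end{enumerate}
The assumptions make $\sigma_0$ admissible.
For $k \geq 1$, they also make $\sigma_k$ admissible conditionally on $\sigma_0, \ldots, \sigma_{k-1}$.
Indeed, the conditional means of $\theta_k^{ij}$ and $\theta_k^{ji}$ agree because the two previous indicators agree in case i) and are irrelevant in case ii).
Nothing else about the loss will be used.

\section{Expected Energy with Heterogeneous Probabilities}\label{sec:energy}
Let $M_\sigma$ be as in \eqref{eq:structure} with $M^d, M^c, M^p \in \real^{\alpha \times n}$, and let $W \succ 0$ be of size $\alpha$.
Arrange a fixed vector $x = \col(x^1, \ldots, x^N)$ as the matrix $X \coloneqq [x^1 \cdots x^N] \in \real^{n \times N}$, and denote the signal on link $e$ by $s_e \coloneqq M^c X \phi_e$.

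\begin{lemma}\label{lem:energy}
    If $\sigma$ is admissible, then
    \begin{equation}\label{eq:energy}
        \E\|M_\sigma x\|_{I \otimes W}^2 = \|H\|_W^2 + 2\sum_e \pi_e(1 - \pi_e)\|s_e\|_W^2,
    \end{equation}
    where $H \coloneqq M^d X + M^p X L^0 + \sum_e \pi_e s_e \phi_e^\top$.
\end{lemma}
\begin{proof}
    The $i$th block of $M_\sigma x$ is the $i$th column of $M^d X + M^p X L^0$ plus
    \begin{equation*}
        \sum_{j \in \mathcal{N}_i} \theta^{ij} M^c (x^i - x^j) = \sum_{e = \{i,j\}} \theta^{ij} \Phi_{ie} s_e .
    \end{equation*}
    By a), the mean of this block is the $i$th column of $H$.
    By b), its variance in the $W$-norm is $\sum_{e \ni i} \pi_e(1 - \pi_e)\|s_e\|_W^2$.
    Summing over $i$ counts each link twice.
\end{proof}

\section{Analysis with Uncertain Probabilities}\label{sec:robust}
\subsection{A One-Step Bound}
We first state the conditions of \cite{Hespe2023} for a generic $M$.
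The multiplier set $\mathcal{P}_\alpha$ consists of the symmetric $P \in \real^{5\alpha \times 5\alpha}$ with
\begin{equation}\label{eq:multiplier}
    \bbma \Delta \otimes I_\alpha \\ I_{2\alpha} \ebma^\top \! P \bbma \Delta \otimes I_\alpha \\ I_{2\alpha} \ebma \succ 0,
    \qquad
    \Delta = \bbma a & 0 \\ b & 0 \\ 0 & a \ebma,
\end{equation}
for all $a, b \geq 0$ such that $a^2 \in [\rho_l, \rho_u]$ and $b^2 = 1 - a^2$.
For symmetric $R_1, \ldots, R_N$, the \emph{modal conditions} are
\begin{subequations}\label{eq:modal}
\begin{align}
    M^{d\top} W M^d - R_i &\prec 0 && \text{if } \lambda_i = 0, \label{eq:modal_zero}\\
    T_i^\top \diag(-R_i, W, 2W, P)\, T_i &\prec 0 && \text{if } \lambda_i > 0, \label{eq:modal_positive}
\end{align}
\end{subequations}
where $P$ acts on the last three block rows of
\begin{equation*}
    T_i \coloneqq \bbma
        I_n & 0 \\
        M^d + \lambda_i M^p & \sqrt{\lambda_i}\,\mathcal{B}_1 \\
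        0 & \mathcal{B}_2 \\
        0 & I_{3\alpha} \\
        0 & \mathcal{B}_3 \\
        \sqrt{\lambda_i}\, M^c & 0
    \ebma .
\end{equation*}

\begin{lemma}\label{lem:step}
    If $P \in \mathcal{P}_\alpha$, the conditions \eqref{eq:modal} hold and $\sigma$ is admissible, then every $x$ satisfies
    \begin{equation}\label{eq:step}
        \E\|M_\sigma x\|_{I \otimes W}^2 \leq \sum_{i=1}^N (X u_i)^\top R_i (X u_i).
    \end{equation}
\end{lemma}
\begin{proof}
    For $s \in \real^\alpha$ and $v \in \real^{3\alpha}$, define the quadratic form
    \begin{equation*}
        h(s, v) \coloneqq 2\|v_2\|_W^2 + \col(v, v_3, s)^\top P \col(v, v_3, s).
    \end{equation*}
    Evaluating \eqref{eq:modal_positive} at $\col(\xi, \sqrt{\lambda_i}\,\zeta)$ gives
    \begin{multline}\label{eq:scalar}
        \|(M^d + \lambda_i M^p)\xi + \lambda_i \zeta_1\|_W^2 \\
        + \lambda_i\, h(M^c \xi, \zeta) \leq \xi^\top R_i \xi
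    \end{multline}
    for all $\xi$ and $\zeta$.
    By \eqref{eq:modal_zero}, this holds for $\lambda_i = 0$ as well.
    If the graph has a link, then some $\lambda_i$ is positive, and $\xi = 0$ shows that $h(0, \cdot) \leq 0$.

    \emph{Bounding the variance.}
    On link $e$, take $a = \sqrt{\pi_e}$, $b = \sqrt{1 - \pi_e}$ and
    \begin{equation*}
        v^e \coloneqq (\Delta \otimes I_\alpha) \col(a s_e, s_e) = \col(a^2 s_e,\, ab\, s_e,\, a s_e).
    \end{equation*}
    Evaluating \eqref{eq:multiplier} at $\col(a s_e, s_e)$ shows that the $P$-term in $h(s_e, v^e)$ is non-negative.
    Hence
    \begin{equation}\label{eq:variance}
        2\pi_e(1 - \pi_e)\|s_e\|_W^2 \leq h(s_e, v^e).
    \end{equation}

    \emph{Discarding the circulation.}
    Let $S = M^c X \Phi$ and $V$ be the matrices with columns $s_e$ and $v^e$.
    Projecting the rows of $V$ onto the row space of $\Phi$ splits $V$ into a gradient and a circulation,
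    \begin{equation*}
        V = \Psi\Phi + \Omega, \qquad \Omega\Phi^\top = 0 .
    \end{equation*}
    Put $\xi^i \coloneqq X u_i$ and $\zeta^i \coloneqq \Psi u_i$.
    Since $\sum_e \pi_e s_e \phi_e^\top = \mathcal{B}_1 V \Phi^\top = \mathcal{B}_1 \Psi L^0$, the circulation does not affect the mean:
    \begin{equation}\label{eq:mean}
        H u_i = (M^d + \lambda_i M^p)\xi^i + \lambda_i \zeta_1^i .
    \end{equation}
    Moreover, $\Omega\Phi^\top = 0$ and \eqref{eq:spectral} give
    \begin{equation*}
        \bbma S \\ V \ebma \bbma S \\ V \ebma^\top \!\!
        = \sum_i \lambda_i \bbma M^c \xi^i \\ \zeta^i \ebma \bbma M^c \xi^i \\ \zeta^i \ebma^\top \!\!
        + \bbma 0 \\ \Omega \ebma \bbma 0 \\ \Omega \ebma^\top \!\! .
    \end{equation*}
    Multiply by the matrix of $h$ and take the trace.
    Each column $\omega^e$ of $\Omega$ contributes $h(0, \omega^e) \leq 0$, so
    \begin{equation}\label{eq:thomson}
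        \sum_e h(s_e, v^e) \leq \sum_i \lambda_i\, h(M^c \xi^i, \zeta^i).
    \end{equation}

    By $\|H\|_W^2 = \sum_i \|H u_i\|_W^2$, \eqref{eq:variance} and \eqref{eq:thomson}, the right-hand side of \eqref{eq:energy} is at most
    \begin{equation*}
        \sum_i \Big( \|H u_i\|_W^2 + \lambda_i\, h(M^c \xi^i, \zeta^i) \Big).
    \end{equation*}
    By \eqref{eq:mean} and \eqref{eq:scalar}, the $i$th term is at most $\xi^{i\top} R_i \xi^i$.
\end{proof}

\subsection{Robust Stability and Performance}
Write $M = \col(A, C)$ to mean $M^\bullet = \col(A^\bullet, C^\bullet)$ for $\bullet \in \{d, c, p\}$, and likewise for $\col(B, D)$.
The two instances of \eqref{eq:modal} below are exactly the LMIs of \cite[Theorem~6]{Hespe2023}.

\begin{theorem}[\htwo-Norm Bound \cite{Hespe2023}]\label{thm:main}
    Let $G$ be a decomposable MJLS under Assumptions~\ref{ass:markov} to \ref{ass:bounded}, and let $\gamma > 0$.
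    Suppose that $Y \succ 0$, symmetric $Z_i$ with $\sum_{i=1}^N \tr Z_i < \gamma^2$, and $P_1, P_2 \in \mathcal{P}_{n_x + n_z}$ satisfy \eqref{eq:modal} with $W = \diag(Y, I_{n_z})$ for both
    \begin{subequations}
    \begin{align}
        (M, R_i, P) &= (\col(A, C),\, Y,\, P_1), \label{eq:gramian}\\
        (M, R_i, P) &= (\col(B, D),\, Z_i,\, P_2). \label{eq:trace}
    \end{align}
    \end{subequations}
    Then $G$ is mean-square stable and $\|G\|_{\htwo} < \gamma$.
\end{theorem}
\begin{proof}
    The finitely many conditions for \eqref{eq:gramian} are strict.
    They therefore remain true with the same $W$ and with $R_i = Y - \varepsilon I$ for some $\varepsilon > 0$.
    The right-hand side of \eqref{eq:step} is then $\|x\|_{I \otimes Y}^2 - \varepsilon\|x\|^2$.

    Fix $x_0$ and $w_0$, let $w_k = 0$ for $k \geq 1$, and put $J_k \coloneqq \E\|x_k\|_{I \otimes Y}^2$.
    For $k \geq 1$, the state $x_k$ is determined by $\sigma_0, \ldots, \sigma_{k-1}$.
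    Applying Lemma~\ref{lem:step} conditionally on these modes and averaging gives
    \begin{equation*}
        J_{k+1} + \E\|z_k\|^2 \leq J_k - \varepsilon \E\|x_k\|^2 .
    \end{equation*}
    Summing over $k$, we obtain for any distribution of $\sigma_0$
    \begin{equation}\label{eq:telescope}
        \sum_{k \geq 1} \big( \E\|z_k\|^2 + \varepsilon \E\|x_k\|^2 \big) \leq J_1 < \infty .
    \end{equation}
    Thus $(\E\|x_k\|)^2 \leq \E\|x_k\|^2 = \E\|x_k x_k^\top\| \to 0$, which is mean-square stability.

    Now let $x_0 = 0$, and let $w_0$ be the unit impulse in input $r$ of agent $j$.
    Arranged as a matrix, $w_0$ has a single $1$ in position $(r, j)$.
    By \eqref{eq:telescope} and Lemma~\ref{lem:step}, applied to \eqref{eq:trace} and $\sigma_0$,
    \begin{equation*}
        \sum_{k \geq 0} \E\|z_k\|^2 \leq J_1 + \E\|z_0\|^2 \leq \sum_{i=1}^N (u_i)_j^2\, (Z_i)_{rr} .
    \end{equation*}
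    Summing over $j$ and $r$ yields $\|G\|_{\htwo}^2 \leq \sum_i \tr Z_i < \gamma^2$.
\end{proof}

\begin{remark}
    With $M = A$ and $W = Y$, the argument up to \eqref{eq:telescope} also proves the stability test \cite[Theorem~5]{Hespe2023}.
\end{remark}

The proof of the theorem is complete.
We record one further consequence, since \cite{Hespe2023} suggests gridding or relaxations to handle the infinitely many constraints \eqref{eq:multiplier}.

\begin{corollary}\label{cor:endpoints}
    Theorem~\ref{thm:main} remains true if $P_1$ and $P_2$ satisfy \eqref{eq:multiplier} only for $a^2 \in \{\rho_l, \rho_u\}$.
\end{corollary}
\begin{proof}
    On the right-hand side of \eqref{eq:energy}, the coefficient of $\pi_e^2$ is $\|s_e \phi_e^\top\|_W^2 - 2\|s_e\|_W^2 = 0$.
    This expression is therefore affine in each $\pi_e$, and it attains its maximum over the admissible means at a point where all $\pi_e \in \{\rho_l, \rho_u\}$.
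    At that point, the proof of Lemma~\ref{lem:step} bounds it using \eqref{eq:multiplier} only for $a^2 \in \{\rho_l, \rho_u\}$.
    Hence \eqref{eq:step} still holds.
\end{proof}

\section{An Example on the Loss Model}\label{sec:example}
This section is not needed for the proof.
It shows why Assumption~\ref{ass:markov} has to be conditional on the whole mode.
Take two scalar agents joined by one link, so that the eigenvalues are $0$ and $2$.
Let $A^c = 0.7$, let all other system blocks vanish, and let $\rho_l = \rho_u = 1/2$.

The LMIs of Theorem~\ref{thm:main} are feasible with $Y = Z_i = 1$.
Condition \eqref{eq:modal_zero} is immediate.
For \eqref{eq:modal_positive}, put $F \coloneqq [\,I_{3\alpha} \;\; {-\Delta \otimes I_\alpha}\,]$ and $P = \delta I - \tau F^\top F$, which belongs to $\mathcal{P}_\alpha$ for every $\delta > 0$.
With $s = \sqrt{2} M^c \xi$, the equation $F \col(v, v_3, s) = 0$ forces $v = \col(s/2, s/2, s/\sqrt{2})$.
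On this subspace and for $\delta = 0$, the form in \eqref{eq:modal_positive} equals $-0.02\,\xi^2$ for \eqref{eq:gramian} and $-\xi^2$ for \eqref{eq:trace}.
By Finsler's lemma \cite{Boyd1994}, a quadratic form that is negative definite on the kernel of a linear map becomes negative definite once a large multiple of the squared norm of that map is subtracted.
So \eqref{eq:modal_positive} holds for large $\tau$ and small $\delta$.

Now let $\theta_0^{21}, \theta_0^{12}, \theta_1^{12}, \ldots$ be independent fair bits, and set $\theta_{k+1}^{21} = \theta_k^{12}$.
Then $\sigma_k$ is a Markov chain, and each indicator process taken alone has $p^{ij} = q^{ij} = \eta^{ij} = 1/2$.
The disagreement $d_k = x_k^1 - x_k^2$ obeys $d_{k+1} = 0.7(\theta_k^{12} + \theta_k^{21}) d_k$.
Splitting $\E d_k^2$ according to the value of $\theta_k^{21}$ gives a vector $m_k \in \real^2$ with
\begin{equation*}
    m_{k+1} = \frac{0.49}{2} \bbma 0 & 1 \\ 1 & 4 \ebma m_k .
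\end{equation*}
This matrix is primitive with spectral radius $0.245(2 + \sqrt{5}) > 1$, so $\E d_k^2$ diverges whenever $d_0 \neq 0$.
Assumption~\ref{ass:markov} excludes this process, because $\sigma_k$ determines $\theta_{k+1}^{21}$.

\section{Conclusions}\label{sec:conclusions}
Under Assumptions~\ref{ass:markov} to \ref{ass:bounded}, the stability and \htwo{} conditions of Hespe and Werner follow from a single one-step energy bound.
The multiplier dominates the variance on each link, the circulation can be discarded, and the remaining gradient decouples along the eigenvectors of the nominal Laplacian.
Because the expected energy is affine in each link probability, the multiplier only needs to be checked at the two extreme probabilities.

\end{document}
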